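\documentclass[aps,preprint,eqsecnum,notitlepage,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\saw}{\operatorname{saw}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\D}{\mathsf D}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}
\title{Resonant growth of finite size effects at time $N^{3/4}$ in uniformly firing spiking networks with finite rank spatial coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the long time behavior of finite-size fluctuations in a network of $N$ deterministic theta neurons. We consider the asynchronous state in which all neurons fire at the same rate, for symmetric, piecewise smooth coupling of finite rank whose collective modes are all damped. For uniform coupling, the fluctuations of the synaptic drive stay of order $N^{-1/2}$ forever. For nonuniform coupling, beats between harmonics of the spike noise can resonate with the neurons. We prove that linear (tree level) theory holds for $t\ll N^{3/4}$, and that on the time scale $N^{3/4}$ its correction is given by a quadratic differential equation with random coefficients. The correction is nonzero for every continuous nonuniform coupling in this class whose range contains a positive function. On a ring with constant plus cosine coupling, it adds an explicit $t^4/N^4$ term to the covariance. For positive nonuniform coupling of rank one, the differential equation blows up at a finite random time $\tau_*$. When such a coupling divides the network into two pools, the sign of an explicit number decides what follows. If it is positive, as it always is for pools of equal size, the drive leaves its mean field value by an amount of order one at a time asymptotic in law to $\tau_*N^{3/4}$. If it is negative, the largest fluctuation over all time is of order $N^{-1/3}$.
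\end{abstract}
\maketitle

\section{Introduction}

A large network of deterministic neurons deviates from mean field theory because its initial phases are only a finite sample of the mean field density. The resulting fluctuations have been computed by an expansion in $1/N$ for globally coupled oscillators and neurons~\cite{HBC,BC}, and by treating the spikes as a filtered shot noise~\cite{KK}. Qiu and Chow~\cite{QC} carried the expansion over to spatially dependent coupling and obtained the covariance of the synaptic drive at tree level. At that order, spatial structure only makes the propagators depend on position. Here, we ask whether it can do more. Can spatial structure make a network amplify its own finite-size fluctuations, even though every collective mode is damped, and how long does this take?

Rigorous fluctuation theorems for deterministic mean field systems mostly concern fixed times~\cite{BH,DJ}, and the first correction to the mean density has been followed up to a small power of $N$~\cite{DSR}. For noisy oscillators, motion along a stable family of synchronized states is understood at times $N$ and $\sqrt N$~\cite{BGP,LP}, but those proofs use the damping supplied by the noise. Without noise, simulations of Kuramoto type models show a finite-size drift among incoherent states~\cite{CO} and finite-size transitions to synchrony~\cite{KP1,KP2}, in one case with a fitted lifetime $N^{0.72}$~\cite{KP1}. We know of no proof of such a lifetime law for a spiking network.

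We treat the network of Ref.~\cite{QC} in a state of uniform firing rate, with linearly stable symmetric coupling of finite rank. The mechanism is as follows. Feedback removes the first harmonic of the firing frequency from the drive, but leaves higher harmonics of size $N^{-1/2}$. Neighboring harmonics beat at exactly the firing frequency and exert a resonant force of size $1/N$. This force is a product of two spatial profiles, so part of it can lie outside the range of the coupling, where there is no feedback. Local synchrony then grows like $t/N$. Its square returns to the drive as a second harmonic, which matches the original fluctuations when $(t/N)^2\sim N^{-1/2}$, that is, when $t\sim N^{3/4}$.

We first rewrite the finite network exactly in terms of fast and slow fields and derive the limit equation on the time scale $N^{3/4}$ (Theorem~\ref{th:limit}). We then compute the drive covariance for a cosine ring (Theorem~\ref{th:ring}), prove blow up for positive nonuniform coupling of rank one (Theorem~\ref{th:blow}), and follow the network past the blow up when this coupling has two pools (Theorem~\ref{th:pools}).

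\section{Network model}

Place $N$ theta neurons at the points $z_j=j/N$ of a periodic domain of length one. As in Ref.~\cite{QC}, the phases $\theta_j$ and the synaptic drive $u$ obey
\begin{align}
\dot\theta_j&=1-\cos\theta_j+\big(I(z_j)+u(z_j,t)\big)(1+\cos\theta_j),\\
\partial_tu(z,t)&=-\beta u(z,t)+\frac{\beta}{N}\sum_{j=1}^Nw(z,z_j)\sum_l\delta(t-t_j^l),
\end{align}
where $t^l_j$ are the times at which $\theta_j$ crosses $\pi$. Fix $\nu>0$ and suppose that
\begin{equation}
I(z)+a(z)=\frac{\nu^2}{4},\qquad a(z)=\frac{\nu}{2\pi}\int w(z,z')\,dz'.
\label{eq:uniform}
\end{equation}
For translation invariant $w$ this means a constant input. Mean field theory then has a stationary solution with $u=a$, in which every neuron fires at rate $\nu/2\pi$. We start the network from a sample of this solution:
\begin{equation}
u(z,0)=a(z),\qquad \tan\frac{\theta_j(0)}2=-\frac\nu2\cot\frac{\phi_j}{2},
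\end{equation}
with $\phi_j$ independent and uniform on $(0,2\pi)$. There is no other randomness.

From now on we measure time in units of $1/\nu$, so that the firing period is $2\pi$, and set
\[
v=2(u-a)/\nu^2,\qquad b=\beta/\nu,\qquad K=w/(\pi\nu).
\]
Writing $K$ also for the integral operator with this kernel, we have
\begin{equation}
\frac{\dot v}{b}+v=\frac{2\pi}{N}\sum_jK(\cdot,z_j)\sum_l\delta(t-t_j^l)-K1,\qquad v(0)=0.
\label{eq:v}
\end{equation}
The solution exists for all time, and $|v|$ is bounded by a constant independent of $N$, $t$ and the sample (see the Appendix).

\section{Tree level theory}

In the state (\ref{eq:uniform}), the propagator equations of Ref.~\cite{QC} reduce to the operator
\[
\cL=(\partial_t/b+1)(\partial_t^2+1)-K .
\]
An eigenvalue $\kappa$ of $K$ gives the characteristic polynomial $\lambda^3+b\lambda^2+\lambda+b(1-\kappa)$. By the Routh--Hurwitz criterion, its roots all have negative real part exactly when $0<\kappa<1$. Throughout the paper we assume (\ref{eq:uniform}) and
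\begin{equation}
K(z,z')=\sum_m\kappa_m\,e^{(m)}(z)\,e^{(m)}(z'),\qquad 0<\kappa_m<1.
\label{eq:H}
\end{equation}
The sum is finite. The $e^{(m)}$ are real, orthonormal, and smooth up to the endpoints on each arc of a fixed finite partition of the domain into half-open arcs.

Let $E$ be the complex span of the $e^{(m)}$, let $P$ be the orthogonal projection onto $E$, and let $Q=1-P$. We write $\langle f\rangle=\int f\,dz$. Products and powers of functions are pointwise. The norm $\|\cdot\|$ is a Banach algebra norm on piecewise $C^{k_0}$ functions, with $k_0\ge20$ fixed, and $O(\cdot)$ refers to this norm. On $E$ it is equivalent to the supremum norm. In the lemmas, constants depend only on $K$, $b$ and the stated exponents.

By (\ref{eq:H}) the Green's function of $\cL$ on $E$ decays exponentially. Hence there is $c_0>0$ such that every bounded $E$-valued solution of $\cL\chi=f$ on $(-\infty,t]$, with $f$ bounded, obeys
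\begin{equation}
\|\chi(t)\|_*\equiv\sum_{i=0}^3\|\partial_t^i\chi(t)\|\le C\sup_{t'\le t}e^{-6c_0(t-t')}\|f(t')\| .
\label{eq:green}
\end{equation}
We call $\dddot\chi+\dot\chi$ the \emph{drive response} to $f$. The drive response to $f_ke^{ikt}$ vanishes for $k=0,\pm1$. For $k\ge2$ it is $ikR_kf_ke^{ikt}$, where
\begin{equation}
R_k=\Big(1+\frac{ik}{b}+\frac{K}{k^2-1}\Big)^{-1}.
\end{equation}
We write $R_k(\kappa)$ for the value of $R_k$ on an eigenfunction with eigenvalue $\kappa$.

The sample enters through the sawtooth $\saw(x)=\pi-(x\bmod2\pi)=\sum_{k\ne0}e^{ikx}/(ik)$. For a real function $H(z)$ define
\begin{equation}
\Xi[H]=\frac1N\sum_jK(\cdot,z_j)\saw\big(\phi_j+H(z_j)\big)\in E .
\end{equation}
Let $v^\lin$ be the drive response to the forcing that equals $\Xi[t]-\Xi[0]$ for $t\ge0$ and vanishes for $t<0$. It is the linearization of the exact equation (\ref{eq:fast}) below, so its covariance is the tree level covariance. Up to an exponentially decaying transient,
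\begin{equation}
\sqrt N\,v^\lin(t)=2\Re\sum_{k\ge2}V^N_ke^{ikt},\qquad
V_k^N=\frac{R_k}{\sqrt N}\sum_jK(\cdot,z_j)e^{ik\phi_j}.
\label{eq:vlin}
\end{equation}
Since $\mathbb E\|V_k^N\|^2\le C/k^2$, the central limit theorem shows that $(V_k^N)_{k\ge2}$ converges in law in $\ell^2(E)$ to
\begin{equation}
V_k=\sum_m\kappa_mR_k(\kappa_m)Z_{km}\,e^{(m)},
\end{equation}
where the $Z_{km}$ are independent circular complex Gaussians with $\mathbb E|Z_{km}|^2=1$. Tree level theory thus predicts fluctuations of size $N^{-1/2}$ for all time.

We need two sampling estimates, which are proved in the Appendix. Set
\[
\eps=N^{-1/2},\qquad M_N=1+\sup_t\|\Xi[t]\|/\eps .
\]

\begin{lemma}\label{lem:sample}
(a) $\mathbb P(M_N>x)\le Ce^{-x^2/C}$.

(b) Let $0<\vartheta\le1/5$ and $k_0\ge4/\vartheta$. With probability at least $1-C\exp(-N^{\vartheta/2}/C)$,
\[
\|\Xi[t+H]-\Xi[t]\|\le C\eps N^{-\vartheta/4}
\]
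for all real $t$ and all real $H$ with $\|H\|\le N^{-\vartheta}$.
\end{lemma}

\section{Beyond tree level}

\subsection{Fast and slow fields}

A theta neuron is a Riccati equation, so its flow is a M\"obius map. This is the structure behind the Watanabe--Strogatz reduction~\cite{WS,MMS,Laing}. We use it in the form of Hill's equation~\cite{MW}. Let $X(z,t)$ solve
\begin{equation}
\ddot X+\tfrac14(1+2v)X=0,\qquad X(0)=1,\quad\dot X(0)=i/2,
\label{eq:hill}
\end{equation}
and let $h=2\arg X$, with $h(0)=0$. The Wronskian gives $\dot h=|X|^{-2}>0$. If $X_j=\Im[e^{i\phi_j/2}X(z_j,t)]$, then $\tan(\theta_j/2)=-\nu\dot X_j/X_j$, since both sides solve the same Riccati equation with the same initial value. Hence neuron $j$ spikes exactly when $\phi_j+h(z_j,t)\in2\pi\mathbb Z$. Its spike count up to time $t$, multiplied by $2\pi$, is $h+\saw(\phi_j+h)-\saw(\phi_j)$.

Let $K_Nf=N^{-1}\sum_jK(\cdot,z_j)f(z_j)$, so that $\|(K_N-K)f\|\le C\|f\|/N$. Integrating (\ref{eq:v}) gives
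\begin{equation}
\frac vb+\int_0^tv=K(h-t)+td+n,
\label{eq:int}
\end{equation}
where
\begin{equation}
d=(K_N-K)1,\qquad n=\Xi[h]-\Xi[0]+(K_N-K)(h-t).
\end{equation}

We now split $v$ into a part that is absorbed by a local change of time $s=t+\chi(z,t)$ and a small remainder $r$. Given $v$, define real $E$-valued fields $\chi,\zeta_0$, a real field $\psi$ and a complex field $\alpha$ by the differential equations
\begin{align}
\dddot\chi+\dot\chi&=v-r, & \dot\zeta_0&=K\dot\psi+d-r,\label{eq:aux1}\\
\dot\alpha&=\tfrac i2\,g\,e^{-is}(1+\alpha e^{is})^2, & \dot\psi&=g\big(1+\Re(\alpha e^{is})\big),\label{eq:aux2}
\end{align}
with zero initial data, where
\begin{equation}
\zeta_1=e^{it}P\alpha,\qquad r=b(\zeta_0-2K\Im\zeta_1),\qquad
g=\frac1{\dot s}\Big[r+\frac{\dot\chi\dddot\chi}{\dot s}+\frac{3\ddot\chi^2}{2\dot s^2}-\frac{\dot\chi^2}2\Big].
\label{eq:g}
\end{equation}
This system is locally Lipschitz while $\|\dot\chi\|<1$. We extend these fields, and $n$, by zero to $t<0$. While $\|\alpha\|<1$ we have
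\begin{equation}
h=s+\psi-2\Im\log(1+\alpha e^{is}).
\label{eq:h}
\end{equation}

To see this, substitute $X=\dot s^{-1/2}\tilde X(s)$. Then $\tilde X$ solves (\ref{eq:hill}) in the variable $s$, with the same initial data and with $v$ replaced by
\[
\tilde v=\dot s^{-2}\Big[v-\frac{\dddot s}{\dot s}+\frac{3\ddot s^2}{2\dot s^2}-\frac{\dot s^2-1}2\Big]=\frac g{\dot s}.
\]
Write $\tilde X=c_+e^{is/2}+c_-e^{-is/2}$ and $\partial_s\tilde X=\frac i2(c_+e^{is/2}-c_-e^{-is/2})$. Variation of constants gives $\partial_sc_\pm=\pm\frac i2\tilde v\,e^{\mp is/2}\tilde X$. Therefore $\overline{c_-/c_+}$ and $2\arg c_+$ solve (\ref{eq:aux2}) and equal $\alpha$ and $\psi$, which proves (\ref{eq:h}). Since $\dot h\approx1-2\Re(\alpha e^{it})$, the field $\alpha$ measures the oscillation of the local firing rate.

By construction, $r/b+\int_0^tr=K[\psi-2\Im(\alpha e^{it})]+td$. Subtracting this from (\ref{eq:int}) yields the exact equation
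\begin{equation}
\cL\chi=n+K\cN,\qquad \cN(\alpha,\chi,t)=-2\Im\big[\log(1+\alpha e^{i(t+\chi)})-\alpha e^{it}\big].
\label{eq:fast}
\end{equation}
The remainder is governed by
\begin{equation}
\dot\zeta_0=(K-1)r+\big\{K(\dot\psi-r)+d\big\},\qquad
\dot\zeta_1=i\zeta_1+\tfrac i2r+\big\{P(e^{it}\dot\alpha-\tfrac i2r)\big\}.
\label{eq:zeta}
\end{equation}
Without the terms in braces, (\ref{eq:zeta}) is equivalent to $\dot r=-br-2bK\Re\zeta_1$ and $(\partial_t^2+1)\Re\zeta_1=-r/2$. This system has the same characteristic polynomials as $\cL$. So $(\zeta_0,\zeta_1)$ obeys the bound (\ref{eq:green}), with the terms in braces as the forcing.

The following lemma shows that $\alpha$ and $\psi$ are slow.

\begin{lemma}\label{lem:bounds}
There is $\delta_0>0$ with the following property. Let $\eps\le\eta\le\delta_0$ and put $\delta=\eta+\|\alpha\|$, $\mu=\eta+\|\alpha\|^2$. As long as $\|n\|\le\eta$ and $\|\alpha\|\le\delta_0$, the solution of (\ref{eq:aux1})--(\ref{eq:g}) exists and
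\begin{gather}
\|\chi\|_*+\|v\|\le C\mu,\qquad \|r\|+\|g\|+\|P\alpha\|+\|\dot\alpha\|+\|\dot\psi\|\le C\mu^2,\label{eq:bounds}\\
\delta(t')\le Ce^{c_0(t-t')}\delta(t)\quad\text{for }t'\le t+2\pi,\label{eq:slow}\\
v=v^n+2\Re\big[R_2K(\alpha^2)e^{2it}\big]+O(\mu\delta).\label{eq:rep}
\end{gather}
Here $v^n=O(\eta)$ is the drive response to $n$.
\end{lemma}

\begin{proof}
Let $\hat\delta(t)=\eta+\sup_{t'\le t}e^{-c_0(t-t')}\|\alpha(t')\|$ and $\hat\mu=\eta+\hat\delta^2$. Then $\hat\delta(t')\le e^{c_0(t-t')}\hat\delta(t)$ for $t'\le t$. We work first on the initial interval where $\|\chi\|+\|\dot\chi\|+\|\ddot\chi\|+\|r\|\le1/2$.

There $\|\cN\|\le C\|\alpha\|^2+C\delta_0\|\chi\|$. By (\ref{eq:green}), the supremum $J$ of $\|\chi\|_*/\hat\mu$ obeys $J\le C+C\delta_0J$, so $J\le C$ if $\delta_0$ is small. It follows that $\|g-r\|\le C\hat\mu^2+C\hat\mu\|r\|$. Since $\|d\|\le C\eta^2$, the forcing in (\ref{eq:zeta}) is at most $C\hat\mu^2+C\delta_0\|r\|$. The same absorption argument gives $\|\zeta_0\|+\|\zeta_1\|\le C\hat\mu^2$. This proves (\ref{eq:bounds}) with $\hat\mu$ in place of $\mu$, and shows that the level $1/2$ is never reached.

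Next, integrate $\|\dot\alpha(t'')\|\le C\delta_0e^{c_0(t-t'')}\hat\delta(t)$ from $t'$ to $t$. This gives $\hat\delta\le\delta+C\delta_0\hat\delta$, so $\hat\delta\le2\delta$. Hence (\ref{eq:bounds}) holds, and so does (\ref{eq:slow}) for $t'\le t$. For $t'>t$ use $\|\dot\alpha\|\le C\delta$.

Finally, fix $t_0$. By (\ref{eq:bounds}) and (\ref{eq:slow}),
\begin{equation}
\|\alpha(t)-\alpha(t_0)\|\le C\mu(t_0)^2e^{4c_0(t_0-t)},\qquad t\le t_0+2\pi .
\label{eq:freeze}
\end{equation}
So for $t\le t_0$, $\cN$ differs from $2\Re[-\frac i2\alpha(t_0)^2e^{2it}]$ by at most $C\mu(t_0)\delta(t_0)e^{5c_0(t_0-t)}$. Now (\ref{eq:rep}) at time $t_0$ follows from (\ref{eq:fast}), (\ref{eq:green}) and $v=\dddot\chi+\dot\chi+r$.
\end{proof}

\subsection{Slow dynamics}

\subsubsection{Drift over one period}

For a function of time, write $\D f=[f(t_0+2\pi)-f(t_0)]/2\pi$. We compute this increment by comparing $n$ with a periodic function. Let $n^\circ=\sum_kn^\circ_ke^{ikt}$ be any real, $2\pi$-periodic, $E$-valued function with $\|n^\circ\|\le\eta$. With $\alpha,\delta,\mu$ evaluated at $t_0$, define
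\[
\Delta=\sup_{t\le t_0+2\pi}e^{-c_0(t_0-t)}\|n(t)-n^\circ(t)\|,\qquad\varrho=\Delta+\eta\delta+\mu^2,
\]
and
\begin{equation}
\begin{aligned}
W_2&=R_2\big[2in^\circ_2+K(\alpha^2)\big],\\
W_3&=R_3\big[3in^\circ_3-K(\alpha^3)+\tfrac12K\big(\alpha\,R_2K(\alpha^2)\big)\big],\\
W_k&=ikR_kn_k^\circ\qquad(k\ge4).
\end{aligned}
\label{eq:W}
\end{equation}
These will be the harmonics of the drive near $t_0$.

\begin{lemma}\label{lem:drift}
Suppose that the hypotheses of Lemma~\ref{lem:bounds} hold up to time $t_0+2\pi$. Let $\omega=O(\mu^2)$ be the mean of the real field $g$ over $[t_0,t_0+2\pi]$. Then
\begin{gather}
\D Q\alpha=\frac i2\,Q\sum_{k\ge2}\frac{W_{k+1}\overline{W_k}}{k(k+1)}+iQ(\omega\alpha)+O(\mu\varrho),\label{eq:drift}\\
\D\psi=\omega+O(\mu^2\delta),\qquad
(1-K)\omega=\sum_{k\ge2}\frac{|W_k|^2}{k^2-1}+d+O(\mu\varrho+\mu^2\delta).\label{eq:omega}
\end{gather}
\end{lemma}

\begin{proof}
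With $\alpha=\alpha(t_0)$, set $\chi^{(2)}=2\Re[\frac i6R_2K(\alpha^2)e^{2it}]$ and
\[
\cN^\circ=2\Re\big[-\tfrac i2\alpha^2e^{2it}+\tfrac i3\alpha^3e^{3it}\big]-2\chi^{(2)}\Re(\alpha e^{it}).
\]
Let $\chi^\circ=\sum_k\chi^\circ_ke^{ikt}$ be the periodic solution of $\cL\chi^\circ=n^\circ+K\cN^\circ$. Then $ik(1-k^2)\chi_k^\circ=W_k$ for $k\ge2$. Also $\|\chi^\circ\|_*\le C\mu$ and $\chi^\circ=\chi^{(2)}+O(\eta+\delta^3)$, so Taylor expansion gives $\cN(\alpha,\chi^\circ,t)=\cN^\circ+O(\eta\delta+\mu^2)$.

The function $\cN$ has Lipschitz constant $C$ in $\alpha$ and $C\delta_0$ in $\chi$. Using (\ref{eq:freeze}), we get
\[
\|\cL(\chi-\chi^\circ)\|\le C\delta_0\|\chi-\chi^\circ\|+C\varrho\,e^{4c_0(t_0-t)},\qquad t\le t_0+2\pi .
\]
By (\ref{eq:green}) and absorption, $\|\chi-\chi^\circ\|_*\le C\varrho\,e^{4c_0(t_0-t)}$. Inserting this in (\ref{eq:g}) gives
\begin{equation}
g=r+q+O\big(\mu\varrho\,e^{6c_0(t_0-t)}\big),\qquad
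q=\dot\chi^\circ\,\partial_t^3\chi^\circ+\tfrac32(\ddot\chi^\circ)^2-\tfrac12(\dot\chi^\circ)^2 .
\label{eq:gq}
\end{equation}

The symmetrized coefficient of $\chi_j^\circ\chi_k^\circ e^{i(j+k)t}$ in $q$ is $jk(j^2+k^2+3jk+1)/2$. It equals $k^2(k^2-1)/2$ when $j+k=0$ and $jk(jk+2)/2$ when $j+k=1$. In both cases the harmonics $0$ and $\pm1$ of $\chi^\circ$ drop out. By Parseval's identity, the zeroth and first Fourier coefficients of $q$ are
\[
q_0=\sum_{k\ge2}\frac{|W_k|^2}{k^2-1},\qquad q_1=\sum_{k\ge2}\frac{W_{k+1}\overline{W_k}}{k(k+1)} .
\]
On $[t_0,t_0+2\pi]$, Eq.~(\ref{eq:aux2}) reads $\dot\alpha=\frac i2(r+q)e^{-it}+ig\alpha(t_0)+O(\mu\varrho)$ and $\dot\psi=g+O(\mu^2\delta)$. Since $Qr=0$, averaging gives (\ref{eq:drift}) and the formula for $\D\psi$.

By (\ref{eq:gq}), the forcing in (\ref{eq:zeta}) differs from the periodic function $(Kq+d,\frac i2Pq)$ by at most $C(\mu\varrho+\mu^2\delta)e^{6c_0(t_0-t)}$. Hence $\D\zeta_0=O(\mu\varrho+\mu^2\delta)$. By (\ref{eq:aux1}), the mean of $r$ is $K\omega+d$ up to the same error. Averaging (\ref{eq:gq}) completes the proof.
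\end{proof}

\subsubsection{The limit equation}

Equation (\ref{eq:drift}) balances when $\alpha=N^{-1/4}A$ and $t=N^{3/4}\tau$. This leads to
\begin{equation}
\frac{dA}{d\tau}=F+\frac i{12}\,Q\Big[V_3\,\overline{R_2K(A^2)}\Big],\qquad A(0)=0,\qquad
F=\frac i2\,Q\sum_{k\ge2}\frac{V_{k+1}\overline{V_k}}{k(k+1)} .
\label{eq:limit}
\end{equation}
It is an ordinary differential equation in the finite dimensional span of the functions $Q(e^{(m)}e^{(m')})$. Let $A^N$ and $F^N$ be defined in the same way from $V_k^N$. They depend on $N$ only through coefficients that converge in law to those of (\ref{eq:limit}).

\begin{theorem}\label{th:limit}
Assume (\ref{eq:uniform}) and (\ref{eq:H}). Fix $\tau_0,D>0$, and let $\tau_N$ be the smaller of $\tau_0$ and the first time at which $\|A^N\|=D$. Uniformly for $t=\tau N^{3/4}$ with $0\le\tau\le\tau_N$,
\begin{gather*}
N^{1/4}\alpha(t)-A^N(\tau)\to0,\\
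\sqrt N\,\big(v(t)-v^\lin(t)\big)-2\Re\big[R_2K\big(A^N(\tau)^2\big)e^{2it}\big]\to0
\end{gather*}
in norm, in probability as $N\to\infty$.
\end{theorem}

\begin{proof}
It suffices to work on the event that $M_N\le M$, for fixed $M$, and that Lemma~\ref{lem:sample}(b) holds with $\vartheta=1/5$. The rest of the argument is deterministic. Stop at time $\tau_NN^{3/4}$, or earlier if $\|\alpha\|$ reaches $(D+1)N^{-1/4}$ or $\|h-t\|$ reaches $N^{-1/5}$. Before stopping,
\begin{equation}
n(t)=\Xi[t]-\Xi[0]+O(\eps N^{-1/20}),
\label{eq:nlin}
\end{equation}
so for large $N$ Lemma~\ref{lem:bounds} applies with $\eta=3M\eps$ and $\mu=O(\eps)$. It gives $P\alpha=O(1/N)$ and $\psi=O(N^{-1/4})$. By (\ref{eq:h}), $h-t=O(N^{-1/4})$, so the condition on $h$ does not cause the stop.

Take $n^\circ=\Xi[t]-\Xi[0]$. Then $\varrho\le C\eps(N^{-1/20}+e^{-c_0t_0})$, and
\[
W_2=\eps V_2^N+R_2K(\alpha^2),\qquad W_3=\eps V_3^N+O(N^{-3/4}),\qquad W_k=\eps V_k^N\quad(k\ge4).
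\]
Let $\mathcal F^N$ be the vector field of the equation for $A^N$, and let $\tilde A=N^{1/4}Q\alpha$. Lemma~\ref{lem:drift} gives
\begin{equation}
\D\tilde A=N^{-3/4}\big[\mathcal F^N(\tilde A)+O(N^{-1/20}+e^{-c_0t_0})\big].
\label{eq:euler}
\end{equation}
For $t_0\in2\pi\mathbb Z$ this is Euler's scheme for $A^N$ with step $2\pi N^{-3/4}$, and its errors sum to $O(N^{-1/20})$. The field $\mathcal F^N$ is Lipschitz on bounded sets, uniformly in $N$, and $\alpha$ changes by $O(1/N)$ within a period. Gronwall's inequality gives $N^{1/4}\alpha-A^N=O(N^{-1/20})$. So the condition on $\alpha$ does not cause the stop either. The second claim follows from (\ref{eq:rep}) and (\ref{eq:nlin}).
\end{proof}

We say that nonnegative random variables $Y_N$ are \emph{bounded below in probability} if $\lim_{c\downarrow0}\limsup_N\mathbb P(Y_N\le c)=0$.

\begin{corollary}\label{cor:sharp}
Assume (\ref{eq:uniform}) and (\ref{eq:H}), and let $\mathcal E_N(T)=\sqrt N\sup_{t\le T}\|v-v^\lin\|$.

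(a) If $T=o(N^{3/4})$, then $\mathcal E_N(T)\to0$ in probability.

(b) If $K$ is continuous and not constant, and $E$ contains a strictly positive function, then $\mathcal E_N(\tau N^{3/4})$ is bounded below in probability for every $\tau>0$.

(c) If $K$ is constant, then $\sqrt N\sup_{t\ge0}\|v\|$ is tight.
\end{corollary}

\begin{proof}
Part (a) holds because $A^N(\tau)=O(\tau)$ for small $\tau$ when $M_N\le M$.

For (b), note that $K(A^2)=\tau^2K(F^2)+O(\tau^3)$ and that $R_2$ is invertible. So it suffices to show that $P(F^2)\ne0$ almost surely. The space $E$ contains a nonconstant continuous real function, whose powers are linearly independent. Hence $E$ is not closed under products, and by polarization there is a real $e\in E$ with $Q(e^2)\ne0$. Let $e_+\in E$ be positive. Given $(V_k)_{k\ge4}$, the number $\langle e_+F^2\rangle$ is a polynomial in the real coordinates of $(V_2,V_3)$, which have a density. At $V_2=V_3=e$ its quartic part equals $-\langle e_+(Q(e^2))^2\rangle/144\ne0$. A nonzero polynomial vanishes only on a null set.

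In (c), all fields are constant in $z$. So $\|n\|\le\eta=2M_N\eps$ for all time, and $\alpha=P\alpha$. Lemma~\ref{lem:bounds} gives $\|\alpha\|\le C(\eta+\|\alpha\|^2)^2$. When $\eta$ is small, continuity gives $\|\alpha\|\le C\eta^2$ and $\|v\|\le C\eta$ for all time.
\end{proof}

\subsection{Drive covariance on the ring}

Consider the constant plus cosine coupling function used in Ref.~\cite{QC}, here with constant input and with coefficients in the stable range:
\begin{equation}
K(z,z')=\kappa_0+2\kappa_1\cos2\pi(z-z'),\qquad0<\kappa_0,\kappa_1<1 .
\label{eq:ring}
\end{equation}
Define
\[
S_k(\kappa)=|\kappa R_k(\kappa)|^2=\frac{\kappa^2}{\big(1+\frac{\kappa}{k^2-1}\big)^2+\frac{k^2}{b^2}},\qquad
\gamma_k=\frac{S_k(\kappa_1)S_{k+1}(\kappa_1)}{k^2(k+1)^2}.
\]

\begin{theorem}\label{th:ring}
Assume (\ref{eq:uniform}) and (\ref{eq:ring}). If $N,t\to\infty$ with $t/N^{3/4}\to\tau\in[0,\infty)$, then
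\begin{align*}
N\operatorname{Cov}\big(v(z,t),v(z',t)\big)\to{}&2\sum_{k\ge2}\big[S_k(\kappa_0)+2S_k(\kappa_1)\cos2\pi(z-z')\big]\\
&+\frac{S_2(\kappa_0)}2\Big[\Big(\sum_{k\ge2}\gamma_k\Big)^2+2\sum_{k\ge2}\gamma_k\gamma_{k+1}\Big]\tau^4 .
\end{align*}
\end{theorem}

The first line is the tree level result. The second adds a term proportional to $t^4/N^4$ to the covariance, three orders higher in $1/N$. It is uniform in space, although it vanishes as $\kappa_1\to0$.

\begin{proof}
Let $E_2$ be the span of $e^{\pm4\pi iz}$. The field $\mathcal F^N$ takes all its values in $E_2$. For $A\in E_2$ the function $K(A^2)$ is constant, so $\mathcal F^N(A)=F^N$.

Repeat the derivation of (\ref{eq:euler}) with $M=\log N$ and $D=\log^3N$. The constants become powers of $\log N$. Summing (\ref{eq:euler}) shows that $\tilde A$ is within $N^{-1/20}\log^CN$ of $E_2$. Using this in $\mathcal F^N(\tilde A)$ and summing again gives $\tilde A=tN^{-3/4}F^N+O(N^{-1/20}\log^CN)$, without Gronwall's inequality. Since $\|F^N\|\le CM_N^2$, there is no early stop. Thus
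\[
\sqrt Nv=\sqrt Nv^\lin+2t^2N^{-3/2}\Re\big[\kappa_0R_2(\kappa_0)\langle(F^N)^2\rangle e^{2it}\big]+O(N^{-1/21})
\]
outside an event whose probability decays faster than any power of $N$. Now $v$ is bounded, the two main terms are at most $CM_N^4$, and $M_N$ has bounded moments of all orders. So the error tends to zero in mean square, and the squares of the main terms are uniformly integrable.

Shifting every $\phi_j$ by $t$ preserves the law of the sample, and multiplies $V_k^N$ by $e^{ikt}$ and $F^N$ by $e^{it}$. By (\ref{eq:vlin}), the required limit is therefore the covariance of
\[
2\Re\sum_{k\ge2}V_k(z)+2\tau^2\Re\big[\kappa_0R_2(\kappa_0)\langle F^2\rangle\big].
\]
The first term is odd in the Gaussians and the second is even, so they are uncorrelated. The first gives the first line of the theorem. By the shift symmetry, $\langle F^2\rangle$ has a rotation invariant law, so the second has variance $2\tau^4S_2(\kappa_0)\,\mathbb E|\langle F^2\rangle|^2$.

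Let $V_k^\pm$ be the coefficients of $e^{\pm2\pi iz}$ in $V_k$. They are independent circular Gaussians of variance $S_k(\kappa_1)$, and
\[
\langle F^2\rangle=-\tfrac12G_+G_-,\qquad G_\pm=\sum_{k\ge2}\frac{V^\pm_{k+1}\overline{V_k^\mp}}{k(k+1)} .
\]
Apply Wick's formula to $\mathbb E\,G_+G_-\overline{G_+}\,\overline{G_-}$, with summation indices $k,l,k',l'$. The $V^+$ factors pair either as $(k',l')=(k,l)$, or as $l=k+1$, $l'=k'+1$. The $V^-$ factors pair either as $(k',l')=(k,l)$, or as $k=l+1$, $k'=l'+1$. The two first choices together give $(\sum\gamma_k)^2$. Each mixed choice gives $\sum\gamma_k\gamma_{k+1}$. The two second choices are incompatible.
\end{proof}

\subsection{Lifetime of the asynchronous state}

\subsubsection{Rank one coupling}

On the ring (\ref{eq:ring}) the quadratic term of (\ref{eq:limit}) vanishes along the solution. We now consider a coupling for which it does not:
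\begin{equation}
K(z,z')=\kappa\,e(z)e(z'),\qquad0<\kappa<1,\quad\langle e^2\rangle=1,
\label{eq:rankone}
\end{equation}
with $e$ positive, piecewise smooth and not constant. Let
\[
f=Q(e^2)=e^2-\langle e^3\rangle e,\qquad m_k=\langle ef^k\rangle .
\]
Then $f\ne0$ and $m_2>0$. We identify elements of $E$ with their coefficients along $e$. Thus $R_k=R_k(\kappa)$, $V_k=\kappa R_kZ_k$, $W_k$ and $n_k^\circ$ are now numbers. The solution of (\ref{eq:limit}) is $A=\xi f$, where
\begin{equation}
\frac{d\xi}{d\tau}=F_0+G\bar\xi^{\,2},\qquad\xi(0)=0,\qquad
F_0=\frac i2\sum_{k\ge2}\frac{V_{k+1}\overline{V_k}}{k(k+1)},\qquad G=\frac{i\kappa m_2}{12}\overline{R_2}V_3 .
\label{eq:xi}
\end{equation}
Let $T_N(c)$ be the first time at which $\sup_z|v(z,t)|\ge c$.

\begin{theorem}\label{th:blow}
Assume (\ref{eq:uniform}) and (\ref{eq:rankone}). Almost surely, $\xi$ blows up at a time $\tau_*\in(0,\infty)$. For every $p\in(1/3,1/2)$,
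\[
N^{-3/4}\,T_N(N^{-p})\to\tau_*\quad\text{in law.}
\]
\end{theorem}

\begin{proof}
\emph{Blow up.} Almost surely $G\ne0$. Let $\Phi(\xi)=\overline{F_0}\,\xi+\overline G\xi^3/3$. Then $d\xi/d\tau=\overline{\Phi'(\xi)}$ and $d\Phi/d\tau=|\Phi'(\xi)|^2$, so $\Phi$ is real and increasing along the solution. If it were bounded, $\xi$ would be bounded and would accumulate at a zero of $\Phi'$. At such a zero $\Phi^2=-4\overline{F_0}^{\,3}/(9\overline G)$, so $F_0^3/G$ would be real. This has probability zero, because $F_0$ has a density given $(V_k)_{k\ge3}$. Hence $\Phi\to\infty$. Since $d\Phi/d\tau\ge c\Phi^{4/3}$ for large $\Phi$, this happens at a finite time $\tau_*$. Moreover $\arg(\overline G\xi^3)\to0$ as $\tau\to\tau_*$.

\emph{Approach to $\tau_*$.} Fix $p'\in(1/3,p)$, let $\vartheta=\min\{1/7,(3p'-1)/4\}$, and take $k_0\ge4/\vartheta$. By passing to subsequences and using Skorokhod's representation, we may assume that almost surely $V^N\to V$ in $\ell^2$ and $M_N$ is bounded. By the Borel--Cantelli lemma, the bound of Lemma~\ref{lem:sample}(b) holds for all large $N$, both for this $\vartheta$ and for $1/5$. We fix such a realization and let constants depend on it.

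Write $Q\alpha=xf+\alpha_\perp$ with $\langle f\alpha_\perp\rangle=0$. The proof of Theorem~\ref{th:limit} applies up to every $\tau<\tau_*$. A diagonal argument then gives times $t_*\in2\pi\mathbb Z$ such that, with $x_*=x(t_*)$,
\begin{equation}
\begin{gathered}
N^{-3/4}t_*\to\tau_*,\qquad|x_*|^2/\eps\to\infty,\qquad\arg(\overline Gx_*^3)\to0,\qquad\alpha_\perp(t_*)=o(|x_*|),\\
\sup_{t\le t_*}\big(\|\alpha\|+\|\psi\|+\|h-t\|\big)\le N^{-1/4}\log N .
\end{gathered}
\label{eq:tstar}
\end{equation}
In particular $\|v\|\le C\eps\log^2N$ up to $t_*$, so $T_N(N^{-p})\ge t_*$ for large $N$.

\emph{Growth after $t_*$.} Let $\varsigma$ be a small constant. We continue period by period as long as
\[
|x_*|\le|x|\le N^{-p'/2},\qquad\|\alpha_\perp\|\le\varsigma|x|,\qquad\|\psi\|\le N^{-\vartheta}/2 .
\]
By (\ref{eq:bounds}), (\ref{eq:h}) and continuity, $\|h-t\|<N^{-\vartheta}$ throughout the following period. So Lemma~\ref{lem:drift} applies with $\eta=C\eps$ and $n^\circ=\Xi[t]-\Xi[0]$. In this range $|x|^3\ll\eps\ll|x|^2$. Hence, uniformly in $t_0$, we have $\varrho=o(\eps)$, $\omega\alpha=o(\eps|x|^2)$ and
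\[
W_2=\kappa m_2R_2x^2\big(1+O(\varsigma)+o(1)\big),\qquad W_3=\eps\big(V_3+o(1)\big),\qquad W_k=O(\eps)\quad(k\ge4).
\]
The first term on the right of (\ref{eq:drift}) is a multiple of $f$. Therefore
\[
\D x=\eps G\bar x^2\big(1+O(\varsigma)+o(1)\big),\qquad\D\alpha_\perp=o(\eps|x|^2),\qquad\D\psi=O(|x|^4).
\]
It follows that $\D(\overline Gx^3)=3\eps|G|^2|x|^4(1+O(\varsigma)+o(1))$. For small $\varsigma$, the number $\overline Gx^3$ thus stays in the convex cone $|\arg|\le\pi/4$, and there $\D|x|\ge\eps|G||x|^2/2$.

Comparing the other two increments with $\D|x|$ and summing gives
\[
\alpha_\perp=o(|x|),\qquad\|\psi\|\le N^{-1/4}\log N+C|x|^3/\eps=o(N^{-\vartheta}).
\]
So the continuation ends only when $|x|$ passes $N^{-p'/2}$. This takes a time at most $C/(\eps|x_*|)=o(N^{3/4})$. By (\ref{eq:rep}), $\sup_z|v|$ reaches $cN^{-p'}\ge N^{-p}$ during the last period.
\end{proof}

\subsubsection{Two pools}

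When the drive fluctuations reach $N^{-1/3}$, the cubic terms in $W_3$ become as large as the sampling noise, and $\psi$ becomes of order one. We can pass through this stage when $e$ takes two values. Let $e=e_1$ on an arc of rational length $L_1\in(0,1)$ and $e=e_2$ on its complement, of length $L_2=1-L_1$. Here $e_1\ne e_2$ are positive and $L_1e_1^2+L_2e_2^2=1$. We let $N\to\infty$ with $L_1N$ an integer. Define
\begin{equation}
\Lambda=6\kappa L_1L_2e_1e_2(e_1-e_2)^2+(4+3\kappa)(e_1-e_2)(L_1e_1-L_2e_2).
\end{equation}

\begin{theorem}\label{th:pools}
Assume (\ref{eq:uniform}) and (\ref{eq:rankone}), with two pools as above.

(a) If $\Lambda>0$, there is $v_*>0$, depending only on $K$ and $b$, such that for every fixed $c\in(0,v_*]$,
\[
N^{-3/4}\,T_N(c)\to\tau_*\quad\text{in law.}
\]

(b) If $\Lambda<0$, then $N^{1/3}\sup_{t\ge0}\|v(t)\|$ is tight and bounded below in probability.
\end{theorem}

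For pools of equal size both terms of $\Lambda$ are positive. Case (a) then holds for every $b$, every $\kappa\in(0,1)$ and every $e_1\ne e_2$, however close the coupling is to uniform. Case (b) holds when $e_1/e_2>1$ is fixed and $L_1$ is small.

\begin{proof}
All fields are constant on each pool. On such functions $K_N=K$, so $d=0$, and also $\alpha_\perp=0$. If $H$ takes the values $H_1,H_2$, then
\[
\Xi[H]=\eps\big(B_1^N(H_1)+B_2^N(H_2)\big),\qquad
B_l^N(H_l)=\frac{\kappa e_l}{\sqrt N}\sum_{j\in\text{pool }l}\saw(\phi_j+H_l).
\]
Up to a reflection and a constant factor, $B_l^N$ is the uniform empirical process of pool $l$ minus its mean over the circle. By Donsker's theorem and Skorokhod's representation~\cite{VW}, we may assume that almost surely $B^N_l\to B_l$ uniformly, where $B_1,B_2$ are continuous and periodic. Their third Fourier coefficients $\hat B_1,\hat B_2$ are independent nondegenerate circular Gaussians. Then (\ref{eq:tstar}) holds, and $\|n\|\le\eta=M\eps$ \emph{for all time}, with $M$ random but independent of $N$.

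\emph{The equation for $x$.} Insert $\alpha=xf+O(\mu^2)$ in (\ref{eq:W}) and use $\langle e^2f\rangle=\langle f^2\rangle$. This gives
\begin{align*}
W_2&=\kappa m_2R_2x^2+O(\eta+|x|^5),\\
W_3&=3iR_3n_3^\circ+\kappa R_3\big(\tfrac12\kappa\langle f^2\rangle m_2R_2-m_3\big)x^3+O(\mu^2\delta^2),
\end{align*}
and $W_k=O(\eta)$ for $k\ge4$. So (\ref{eq:drift}) becomes
\begin{equation}
\D x=\Gamma_0\,n_3^\circ\,\bar x^2+\Gamma|x|^4x+i\frac{\langle\omega f^2\rangle}{\langle f^2\rangle}x+O\big(\mu\Delta+\eta^2+\eta|x|^3+|x|^6\big),
\label{eq:x}
\end{equation}
with a deterministic constant in the error, where
\[
\Gamma_0=-\tfrac14\kappa m_2\overline{R_2}R_3,\qquad
\Gamma=\tfrac i{12}\kappa^2m_2\overline{R_2}R_3\big(\tfrac12\kappa\langle f^2\rangle m_2R_2-m_3\big).
\]
Since $V_3=3iR_3(\hat B_1+\hat B_2)$, we have $G=\Gamma_0(\hat B_1+\hat B_2)$.

From $1/R_2=1+\kappa/3+2i/b$ and $1/R_3=1+\kappa/8+3i/b$ we find
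\[
\Re\Gamma=\frac{\kappa^2|R_2R_3|^2m_2}{48b}\big[6\kappa\langle f^2\rangle m_2-(4+3\kappa)m_3\big].
\]
The two values of $f$ are $f_1=L_2e_1e_2^2(e_1-e_2)$ and $f_2=-L_1e_1^2e_2(e_1-e_2)$. Hence $\langle f^2\rangle=L_1L_2e_1^2e_2^2(e_1-e_2)^2$. From $f^2=(f_1+f_2)f-f_1f_2$ and $\langle ef\rangle=0$ we get $m_3=(f_1+f_2)m_2$. The square bracket therefore equals $m_2e_1e_2\Lambda$, and $\Re\Gamma$ has the sign of $\Lambda$.

\emph{Large amplitudes.} Take $n^\circ=0$ in (\ref{eq:x}), so that $\Delta\le C\eta$. Since $\omega$ is real, for $|x|\ge\eta^{1/3}$ we have
\[
\D|x|=\Re\Gamma\,|x|^5+O(\eta|x|^2+|x|^6).
\]
So there are a large $C_1$ and a small $\delta_1$, both deterministic, such that
\begin{equation}
\frac{\D|x|}{\Re\Gamma}\ge\frac{|x|^5}2\qquad\text{whenever }C_1\eta^{1/3}\le|x|\le\delta_1 .
\label{eq:large}
\end{equation}

If $\Lambda<0$, then $|x|$ never exceeds $2C_1\eta^{1/3}$, because it changes by only $O(\mu^2)$ in a period. Lemma~\ref{lem:bounds} then applies for all time and gives $\|v\|\le C\eta^{2/3}$. This is the upper bound in (b).

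If $\Lambda>0$ and $|x|\ge C_1\eta^{1/3}$ at some time, then by (\ref{eq:large}) $|x|$ reaches $\delta_1$ within a further time $C\eta^{-4/3}=O(N^{2/3})$. By (\ref{eq:rep}),
\[
v=2\Re\big[\kappa m_2R_2x^2e^{2it}\big]\,e(z)+O(\eta+|x|^3).
\]
So for small $\delta_1$, $\sup_z|v|$ then exceeds a deterministic $v_*>0$ within one period.

\emph{Intermediate amplitudes.} It remains to connect $t_*$ to the range (\ref{eq:large}). Fix $D$ and continue from $t_*$ period by period while $|x_*|/2\le|x|\le D\eps^{1/3}$. Take $n^\circ(t)=\Xi[t+\psi(t_0)]-\Xi[0]$. By (\ref{eq:h}) and (\ref{eq:bounds}),
\[
\|h(t)-t-\psi(t_0)\|\le C\eps^{1/3}+C\eps^{4/3}|t-t_0|,\qquad0\le t\le t_0+2\pi .
\]
The uniform convergence of $B_l^N$ to continuous limits gives $n-n^\circ=o(\eps)$ for $t\ge t_0-\log N$. Earlier times are suppressed by the weight in $\Delta$. Hence $\Delta=o(\eps)$ uniformly in $t_0$, and the error in (\ref{eq:x}) is $o(\eps|x|^2)$. If $\psi_1,\psi_2$ are the two values of $\psi$, then $n_3^\circ=\eps\sum_l\hat B_le^{3i\psi_l}+o(\eps)$. Also (\ref{eq:omega}) gives
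\[
\omega=(\Omega+o(1))|x|^4,\qquad\Omega=\tfrac13|\kappa m_2R_2|^2(1-K)^{-1}(e^2),
\]
where $\Omega$ is deterministic and has real values $\Omega_1,\Omega_2$.

Now set $y=x^3/\eps$, and introduce a clock $\sigma$ by $\sigma(t_*)=0$ and $\D\sigma=|x|^4$. In these variables the dynamics is linear in $y$:
\begin{equation}
\D y=\Big[\lambda y+3\Gamma_0\sum_l\hat B_le^{3i\psi_l}+o(1)\Big]\D\sigma,\qquad\D\psi=[\Omega+o(1)]\,\D\sigma,
\label{eq:y}
\end{equation}
where $\lambda=3\Gamma+3i\langle\Omega f^2\rangle/\langle f^2\rangle$. This is an Euler scheme whose steps, errors and initial data all tend to zero. While the continuation lasts, it converges uniformly on bounded intervals of $\sigma$ to $\psi=\Omega\sigma$ and
\begin{equation}
Y(\sigma)=3\Gamma_0\sum_{l=1}^2\hat B_l\,\frac{e^{\lambda\sigma}-e^{3i\Omega_l\sigma}}{\lambda-3i\Omega_l}.
\end{equation}

Since $\Re\lambda\ne0$, neither fraction vanishes for $\sigma>0$. A zero of $Y$ at some $\sigma>0$ would thus place $\hat B_1/\hat B_2$ on a fixed smooth curve in $\mathbb C$. So almost surely $Y$ has no such zero. If $\Lambda>0$, then $e^{-\lambda\sigma}Y(\sigma)$ tends to a nondegenerate Gaussian, and $|Y|\to\infty$ almost surely. In that case choose $\sigma_1$ with $|Y(\sigma_1)|>C_1^3M$. If $\Lambda<0$, choose $\sigma_1=1$. In both cases take $D^3>1+\max_{[0,\sigma_1]}|Y|$, so that the upper limit on $|x|$ is not met before $\sigma_1$.

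The lower limit is not met either. At $y=\psi=0$ the bracket in (\ref{eq:y}) is $3G+o(1)$. So $\D\Re(\overline Gy)\ge|G|^2\D\sigma$ on some fixed interval $[0,\sigma_0]$. With $y_*=x_*^3/\eps$, Eq.~(\ref{eq:tstar}) then gives $|y|\ge(1-o(1))|y_*|+|G|\sigma$ on this interval. On $[\sigma_0,\sigma_1]$, $|y|$ stays away from zero because $|Y|$ does. Hence $|y|\ge c(|y_*|+\sigma)$ up to $\sigma_1$.

The steps in $\sigma$ are $O(\eps^{4/3})=o(|y_*|)$, and $\D\sigma=\eps^{4/3}|y|^{4/3}$. So the time needed to reach $\sigma_1$ is at most
\[
C\eps^{-4/3}\int_0^\infty\frac{d\sigma}{(|y_*|+\sigma)^{4/3}}=\frac{3C}{\eps|x_*|}=o(N^{3/4}).
\]
If $\Lambda>0$, we then have $|x|\ge C_1\eta^{1/3}$, so $T_N(v_*)\le t_*+o(N^{3/4})$. Since $T_N(c)\ge t_*$ for large $N$, this proves (a). If $\Lambda<0$, we then have $|x|\ge c\,\eps^{1/3}$, and (\ref{eq:rep}) gives the lower bound in (b).
\end{proof}

\section{Discussion}

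We asked whether spatially dependent coupling can amplify finite-size fluctuations in a network whose collective modes are all damped. For uniformly firing states with symmetric coupling of finite rank it can, and $N^{3/4}$ is the exact limit of tree level theory for the class in Corollary~\ref{cor:sharp}(b). The growth begins in modes of local synchrony that lie outside the range of the coupling. These modes are neutral, and they do not appear in the propagators of the drive. With uniform coupling they are never excited, because a product of constants is constant.

The effect is strongest for two equal pools with rank one coupling. There, mean field theory predicts a constant drive and tree level theory predicts fluctuations of size $N^{-1/2}$, both for all time. The finite network instead develops an oscillation of the drive at about twice the firing frequency, with an amplitude that does not vanish as $N\to\infty$. The onset is abrupt on the scale $N^{3/4}$, and its time remains random in the limit. Its law can be sampled from the scalar equation (\ref{eq:xi}) without simulating the network. The coefficients are small, so the waiting time is many periods even for moderate $N$.

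Our results require equal firing rates, since this is what makes the beats resonant. They do not cover the nonuniform inputs and bumps simulated in Ref.~\cite{QC}, or couplings of infinite rank. A negative eigenvalue of $K$ makes the uniformly firing state linearly unstable and is also excluded. For a general rank one profile we have followed the fluctuations to $N^{-p}$ for every $p>1/3$, and only for two pools have we gone further. We have not treated the borderline $\Lambda=0$, or identified the state that the network reaches after it escapes.

\section{Appendix: Auxiliary estimates}

\subsubsection{Boundedness of the drive}

Suppose that $|v|\le B$ before time $t$. By Sturm comparison in (\ref{eq:hill}), the spikes of each neuron up to time $t$ are at least $2\pi/\sqrt{1+2B}$ apart. Solving (\ref{eq:v}) and summing a geometric series gives $|v|\le C(1+\sqrt{1+2B})$ on $[0,t]$. For a large constant $B$ this is at most $B/2$. So $|v|$ never exceeds $B$, and spikes do not accumulate.

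\subsubsection{Proof of Lemma~\ref{lem:sample}}

We use symmetrization and bracketing, which are standard tools for empirical processes~\cite{VW}. By (\ref{eq:H}), it suffices to treat scalar sums $N^{-1}\sum_jc_j\saw(\phi_j+\cdot)$ with bounded deterministic weights. Splitting into positive and negative parts, we may take $c_j\ge0$.

(a) The sawtooth has mean zero and variation $4\pi$ per period. Integration by parts gives
\[
\sup_t\Big|\sum_jc_j\saw(\phi_j+t)\Big|\le4\pi\sup_x\Big|\sum_jc_j\big(1_{\phi_j\le x}-x/2\pi\big)\Big| .
\]
By symmetrization, the exponential moments of the last supremum are bounded by those of $2\sup_x|\sum_j\pm c_j1_{\phi_j\le x}|$, with independent random signs. Given the $\phi_j$, this is a maximum of partial sums of independent symmetric variables. The inequalities of L\'evy and Hoeffding show that it is sub-Gaussian on the scale $\sqrt N$.

(b) We may take $t\in[0,2\pi]$ and $N$ large. Cut each arc into $\lceil N^{1/k_0}\rceil$ equal intervals. On each, replace $H$ by its Taylor polynomial of degree $k_0-1$. Round the coefficients, and also $t$, to multiples of $1/N$. This produces a deterministic family of at most $\exp(CN^{1/k_0}\log N)$ pairs $(\hat t,\hat H)$ with $\sup|\hat H|\le2N^{-\vartheta}$. Every $(t,H)$ satisfies $|t-\hat t|+\sup|H-\hat H|\le\varpi=C/N$ for one of these pairs.

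The function $x+\saw(x)$ is nondecreasing. Hence
\[
U_j^--4\varpi\le\saw(\phi_j+t+H(z_j))-\saw(\phi_j+t)\le U_j^++4\varpi,
\]
where
\[
U_j^\pm=\saw\big(\phi_j+\hat t+\hat H(z_j)\pm\varpi\big)-\saw\big(\phi_j+\hat t\mp\varpi\big).
\]
For each pair and each sign, the $U_j^\pm$ are independent, centered, bounded by $2\pi$, and of variance at most $CN^{-\vartheta}$. Bernstein's inequality gives
\[
\mathbb P\Big(\Big|\frac1N\sum_jc_jU_j^\pm\Big|>\eps N^{-\vartheta/4}\Big)\le2\exp(-N^{\vartheta/2}/C).
\]
Since $1/k_0\le\vartheta/4$, a union bound over the family completes the proof.

\end{document}
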